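# Subsampling Is an Asymptotically Optimal Defense of Beacon Services Against Harvesting Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

A genomic Beacon reports whether anyone in a private dataset carries a given allele. These answers reveal who is in the dataset, so defenses flip or mask some of them. Existing optimality guarantees for whole Beacons concern particular attacks, and leave open how many responses must change to resist every attack. We determine this cost to first order. We assume that the Beacon is large, that genomes are drawn independently from one population, and that each person carries many rare alleles relative to the strength of linkage disequilibrium. A *harvesting* attacker holds the genomes of a random constant fraction of the members, mixed with a comparable number of non-members, and a reference panel of comparable size. The defender does not see the attacker's data. We prove that, on rare alleles, no batch or online defense does asymptotically better than answering from a random subsample of the members. The lower bound comes from one linear-time attack that needs no knowledge of the defense. Under the neutral allele frequency spectrum, holding the attacker's advantage to a fixed $\alpha\in(0,1)$ by flipping positive responses takes $(1+o(1))\,s\ln(1/\alpha)$ flips, where $s$ is the expected number of singleton alleles. For independent rare variants, we also find the first-order optimum against an attacker who holds only the target's genome, and show that it can be strictly smaller.

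## 1 Introduction

Clinicians who encounter a rare variant often need to know whether it has been seen elsewhere. Beacon services answer this question with a single bit. Shringarpure and Bustamante [1] showed that enough of these bits reveal whether a known genome belongs to the dataset, and membership can disclose a diagnosis.

The usual remedy is to alter some responses [2–4]. Venkatesaramani, Wan, Malin and Vorobeychik [5] posed the choice as an optimization problem: flip as few responses as possible so that a likelihood ratio test (LRT) identifies no member. They gave algorithms for batch and online access. They also noted that another attack might defeat their defenses, and raised masking as an alternative to flipping. Later work combined flipping with masking against the LRT [6] and trained defenses against Bayesian attackers numerically [7]. The underlying question has remained open: how accurate can a Beacon be if the attacker may use any test?

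We answer this question for large Beacons of independently sampled genomes, in which each person carries many rare alleles relative to the strength of linkage disequilibrium. Our main threat model is an attacker who harvests many genomes and tests them together. On rare alleles, an asymptotically optimal defense against this attacker keeps a random subsample of the members and ignores the rest. It reports every allele seen in the subsample and gives a fixed default response to each other query. This holds for general costs of flipping and masking, and for batch and online access.

The lower bound rests on a short deterministic inequality. We give each member a score that counts the member's denied alleles, with weights that depend on how many other people carry them. The weights solve the Stein–Chen equation. If many members have low scores, the inequality forces the responses to cost almost as much as discarding that many members. We then show that the attacker can estimate these scores without knowing which targets are members. The resulting attack has a vanishing false positive rate against every defense.

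Finally, we consider an attacker who holds only one genome. For independent rare variants we determine the optimal number of flips to first order. Here a Beacon can be informative and still perfectly private, by denying alleles that have many carriers. In particular, our main bound cannot be proved with any test that examines one genome at a time, including the LRT with a fixed threshold.

## 2 Preliminaries

### 2.1 The Beacon Service

Let $S$ be a finite set of single nucleotide variants (SNVs). A genome is a vector $d\in\{0,1\}^S$, where $d_j=1$ means that the person carries the minor allele at $j$. All genomes are independent draws from a population distribution $P$. We ignore sequencing errors. Write
$$p_j=\Pr(d_j=1)\in(0,1),\qquad q_j=1-p_j.$$

The Beacon holds the genomes $d_i$ of a set $B$ of $n$ members. The number of members who carry allele $j$ is $K_j=\sum_{i\in B}d_{ij}$, and the true response is $x_j=\mathbf 1\{K_j\ge1\}$.

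### 2.2 Rare Alleles and Linkage Disequilibrium

Fix $\lambda\ge1$. A nonempty query set $Q\subseteq S$ is *$\lambda$-rare* if $p_j\le\lambda/n$ for all $j\in Q$. Sums over $j$ range over $Q$ unless stated otherwise. The expected number of queried alleles that one person carries is
$$\mu=\sum_j p_j.$$

SNVs may be dependent. We measure linkage disequilibrium by a number $\Lambda\ge1$ such that, for all real coefficients $g_j$,
$$\operatorname{Var}_{d\sim P}\Big(\sum_j g_jd_j\Big)\le\Lambda\sum_jp_j|g_j|^2. \tag{1}$$
The same inequality then holds for complex coefficients. The largest eigenvalue of the SNV correlation matrix is always a valid $\Lambda$. Thus $\Lambda=1$ works for independent SNVs, and $\Lambda=k$ works for independent blocks of at most $k$ SNVs.

We write $u_+=\max\{u,0\}$. A function $F$ on $\{0,\dots,n\}$ is extended to $[0,n]$ by linear interpolation, and $\check F$ is the largest convex function below it.

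## 3 Threat Models

### 3.1 The Attacker's Data

Venkatesaramani et al. [5] contrast opportunistic attackers with attackers who harvest data systematically. They distinguish the two by how the LRT threshold is set. We distinguish them by the data they hold, and allow both to run any test, with knowledge of $P$ and of the defense.

A **harvesting attacker** holds the genomes of a target set $T$, unlabeled and in uniformly random order. Each member lies in $T$ independently with probability $\gamma$. The rest of $T$ is a set $U$ of $N\ge1$ non-members. The attacker also has a reference panel $R$ of $r$ further genomes and one extra reference genome $d_0$. Let $\kappa\ge2$ satisfy
$$\gamma\ge1/\kappa,\qquad N\le\kappa n,\qquad r\ge n/\kappa. \tag{2}$$
The assumption $B\subseteq T$ of [5] is the case $\gamma=1$.

The attacker claims some targets as members. Let $\hat\alpha$ be the fraction of $B\cap T$ that is claimed, with $\hat\alpha=0$ if this set is empty. The true positive rate is $\mathrm{TPR}=\mathbb E\hat\alpha$. The false positive rate $\mathrm{FPR}$ is the expected fraction of $U$ that is claimed.

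A **single-genome attacker** holds one genome, which belongs either to a uniformly random member or to a non-member. TPR and FPR are the probabilities of a membership claim in these two cases.

### 3.2 Query Process

In the batch setting, the attacker receives the responses to all of $Q$. In the online setting, queries arrive one at a time and may be chosen adaptively. An authenticated Beacon can base each response on the user's history.

## 4 Privacy and Utility Goals

A *defense* is any randomized map from the members' genomes to responses $z_j$ in a finite alphabet $\mathcal Z\supseteq\{0,1\}$. It may depend on $P$, on $Q$ and on its own reference data. Its randomness and reference data are independent of the attacker's non-members, of the attacker's reference genomes, and of which members are targeted.

The cost of the responses is $L=\sum_j\ell_j(z_j,x_j)$, where
$$\ell_j(0,0)=\ell_j(1,1)=0,\qquad \ell_j(z,1)\in[0,1],\qquad \ell_j(z,0)\in[0,\infty].$$
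With *unit costs*, $\mathcal Z=\{0,1\}$ and $L$ counts flips. With *one-sided costs*, we also forbid false positive responses by setting $\ell_j(1,0)=\infty$. The algorithms of [5] are one-sided. Masking is modeled by a third symbol with its own cost.

A defense is *$\alpha$-private* against a class of attackers if every attack in the class has advantage $\mathrm{TPR}-\mathrm{FPR}\le\alpha$ [8]. Let $\mathrm{OPT}(\alpha)$ be the infimum of $\mathbb EL$ over defenses that are $\alpha$-private against harvesting attackers. Define $\mathrm{OPT}_1(\alpha)$ in the same way for single-genome attackers.

The defense **Subsample**$(a)$ draws a uniformly random set $A\subseteq B$ of size $a$. It answers $1$ if someone in $A$ carries the allele. Otherwise it gives a response that attains the $j$th minimum in
$$F(a)=\sum_j\min_{z\in\mathcal Z}\Big[q_j^n\,\ell_j(z,0)+(q_j^a-q_j^n)\,\ell_j(z,1)\Big]. \tag{3}$$

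**Proposition 4.1.** *Subsample$(a)$ has expected cost $F(a)$. For every $\alpha\in[0,1]$, a random choice between at most two values of $a$ is $\alpha$-private against harvesting attackers and has expected cost $\check F(\alpha n)$.*

The proof is in Appendix A. Since $0\le q_j^a-q_j^{a+1}\le p_j$ and $F(n)=0$, both $F$ and $\check F$ are nonincreasing and $\mu$-Lipschitz.

The natural scale of the cost is $n\mu$. Indeed, suppose that $Q$ is $\lambda$-rare, $n\ge2\lambda$, and costs are unit or one-sided. Then
$$(n-a)\mu\ \ge\ F(a)\ \ge\ \sum_jq_j^n\min\{1,(n-a)p_j\}\ \ge\ \frac{e^{-2\lambda}}{\lambda}(n-a)\mu. \tag{4}$$
The outer bounds are linear in $a$, so they also hold for $\check F$.

## 5 The Batch Setting

### 5.1 Harvesting Attacks

We first define scores that depend on quantities the attacker does not know. We then show how to estimate them.

#### 5.1.1 Ideal Scores

Let $w_j=\ell_j(z_j,1)\in[0,1]$. For unit or one-sided costs, $w_j$ indicates a negative response. For $\nu\ge0$ and an integer $k\ge0$, put
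$$h_\nu(k)=\int_0^1(1-t)^ke^{\nu t}\,dt.$$
For $b\in\{0,\dots,n\}$, the *ideal score* of member $i$ is
$$W_i^*(b)=\sum_jw_j\,(p_j-d_{ij})\,h_{bp_j}(K_j-d_{ij}). \tag{5}$$
The score is large when the Beacon denies fewer of the member's alleles than chance would predict. Alleles with few other carriers receive the most weight. The parameter $b$ is a guess at the number of members that the defense hides.

**Proposition 5.1.** *For all genomes, all responses and every set $H\subseteq B$ of size $b$,*
$$L+\sum_{i\in H}W_i^*(b)\ \ge\ Y_b:=\sum_j\mathbf 1\{K_j=0\}\,v_j(b),$$
*where $v_j(b)=\min_{z}\big[\ell_j(z,0)+(e^{bp_j}-1)\,\ell_j(z,1)\big]$.*

*Proof.* Fix $j$ and omit it from the notation. Write $h=h_{bp}$ and $K_H=\sum_{i\in H}d_i$. Integrating the derivative of $(1-t)^ke^{bpt}$ over $[0,1]$ gives
$$bp\,h(k)-k\,h(k-1)=e^{bp}\,\mathbf 1\{k=0\}-1, \tag{6}$$
where a term with coefficient zero is omitted. The function $h$ is nonnegative and decreasing, and $K_H\le K$. Hence
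$$\begin{aligned}
\sum_{i\in H}(p-d_i)\,h(K-d_i)&=p\sum_{i\in H}h(K-d_i)-K_H\,h(K-1)\\
&\ge bp\,h(K)-K\,h(K-1)\\
&=e^{bp}\,\mathbf 1\{K=0\}-1.
\end{aligned}$$
This SNV therefore contributes at least $\ell(z,x)+w\,(e^{bp}\mathbf 1\{K=0\}-1)$ to the left side of the proposition. If $K\ge1$, this equals $w-w=0$. If $K=0$, it is at least $v(b)$. ∎

The quantity $Y_b$ depends on neither the responses nor the choice of $H$, and its mean is close to $F(n-b)$. A defense that keeps $b$ scores small must therefore pay about the cost of discarding $b$ members, however it selects them.

#### 5.1.2 Estimating the Scores

Let $k_{ij}$ be the number of carriers of allele $j$ in $T\setminus\{i\}$, and let $r_j$ be the number in $R$. Put $\rho_b=(b+N/\gamma)/r$ and define the polynomial
$$\Psi_{i,b}(t)=\sum_jw_j\,(d_{0j}-d_{ij})\,(1-t/\gamma)^{k_{ij}}\,(1+\rho_bt)^{r_j}. \tag{7}$$

In expectation over the attacker's data, $d_{0j}$ becomes $p_j$, and the targeted members contribute the factor $(1-t)^{K_j-d_{ij}}$. The reference panel approximately cancels the contribution of the non-members and supplies the factor $e^{bp_jt}$. To control the variance, we discard high-degree terms before integrating. For a power series $f(t)=\sum_kf_kt^k$, let
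$$I_Df=\sum_{k=0}^D\frac{f_k}{k+1}.$$

> **Algorithm 1: Carrier-Weighted Attack**
>
> **Input:** The responses, the attacker's genomes, the numbers $n,\gamma,N,\mu$, and a tolerance $\theta\in(0,1/2]$.
>
> **Output:** A set of claimed members.
>
> 1. Set $D=\lceil3\log_2(1/\theta)\rceil$. Let $\Gamma$ be the set of multiples of $\lceil\theta n\rceil$ in $[0,n]$.
> 2. For each $i\in T$ and $b\in\Gamma$, compute $W_i(b)=I_D\Psi_{i,b}$.
> 3. Claim $i$ if $\max_{b\in\Gamma}W_i(b)>\theta\mu$.

For each $j$, the count $k_{ij}$ takes at most two values as $i$ varies. The attack thus needs $O(\theta^{-1}(|T|+D^2)|Q|+r|Q|)$ arithmetic operations, which is linear in the size of the data for fixed $\theta$. It uses neither the individual frequencies $p_j$ nor a description of the defense.

**Theorem 5.2.** *For every $\lambda\ge1$ there are constants $c,C>0$ with the following property. Let $\eta\in(0,1/2]$, let $Q$ be $\lambda$-rare, and suppose that (1) and (2) hold with*
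$$\min\{n,\ \mu/\Lambda\}\ \ge\ \kappa^{C\ln(1/\eta)}. \tag{8}$$
*Then, against every defense, Algorithm 1 with $\theta=c\eta$ satisfies*
$$\mathrm{FPR}\le\eta\qquad\text{and}\qquad\mathbb E\big(F(\hat\alpha n)-L\big)_+\le\eta\,n\mu. \tag{9}$$
*Consequently, for every $\alpha\in[0,1]$,*
$$\check F(\alpha n)-2\eta\,n\mu\ \le\ \mathrm{OPT}(\alpha)\ \le\ \check F(\alpha n).$$

The proof is in Appendix B. For fixed $\lambda$, we may let $\eta\to0$ whenever $\min\{n,\mu/\Lambda\}\to\infty$ and $\kappa=\min\{n,\mu/\Lambda\}^{o(1)}$. The attacker may therefore hold even a slowly vanishing fraction of the members' genomes.

In this regime, and for unit or one-sided costs, (4) has two consequences. First, $\mathrm{OPT}(\alpha)=(1+o(1))\check F(\alpha n)$ for each fixed $\alpha<1$. Second, a defense that flips $o(n\mu)$ responses in expectation allows Algorithm 1 to reach $\mathrm{TPR}=1-o(1)$ at $\mathrm{FPR}=o(1)$, whatever LRT scores that defense achieves.

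Some condition on $\mu/\Lambda$ is necessary. If $\mu$ is small, most members carry no queried allele, and even truthful responses do not expose them. Duplicating every SNV increases $\mu$ and $\Lambda$ together without revealing anything new.

#### 5.1.3 Neutral and Beta Frequency Spectra

For one-sided costs, the result extends to the whole set $S$, including common alleles. Let
$$s(k)=\sum_{j\in S}kp_jq_j^{k-1}$$
be the expected number of *singletons*, or alleles with exactly one carrier, among $k$ people. Write $s=s(n)$. For $Q=S$, formula (3) becomes
$$F(a)=\sum_{j\in S}(q_j^a-q_j^n)=\sum_{k=a+1}^n\frac{s(k)}k. \tag{10}$$

**Corollary 5.3.** *Fix $\alpha\in(0,1)$ and $\kappa$. Consider a sequence of populations with $n\to\infty$, $Q=S$ and one-sided costs. Suppose that $s/(n\Lambda)\to\infty$ and that $s(\lceil un\rceil)=O(s)$ for every fixed $u\in(0,1)$. Then $\mathrm{OPT}(\alpha)=(1+o(1))F(\alpha n)$.*

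*Suppose further that, for some fixed $\beta\ge0$ and every fixed $u\in(0,1)$, we have $s(k)=(1+o(1))\,s\,(n/k)^\beta$ uniformly for $un\le k\le n$. Then*
$$\mathrm{OPT}(\alpha)=(1+o(1))\,s\cdot\begin{cases}\ln(1/\alpha),&\beta=0,\\[2pt](\alpha^{-\beta}-1)/\beta,&\beta>0.\end{cases}$$

The proof is in Appendix C. A frequency spectrum with density proportional to $p^{\beta-1}$ gives $s(k)$ asymptotically proportional to $k^{-\beta}$. The case $\beta=0$ is the neutral spectrum of population genetics [9]. The case $\beta>0$ describes the rare end of the Beta spectra used in [1, 5].

### 5.2 Single-Genome Attacks

Algorithm 1 relies on carrier counts in the target set. Without them, the defender can do better.

For example, let the SNVs be independent with $p_j=1/n$, and put $q=1-1/n$. Answer $1$ exactly when $K_j=1$. For every member $i$,
$$\Pr(K_j=1\mid d_{ij}=1)=q^{n-1}=\Pr(K_j=1\mid d_{ij}=0).$$
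The whole response vector is therefore independent of each member's genome. The expected fraction of flipped responses tends to $1-2/e\approx0.264$. By Theorem 5.2, zero advantage against harvesting requires a fraction tending to $1/e\approx0.368$ when $\kappa$ is fixed and $n,\ |Q|/n\to\infty$.

To state the general optimum, let $b=n-a$ and $J_j\sim\mathrm{Binomial}(b,p_j)$, and define
$$G(a)=\sum_j\max_{0\le y\le2}\Big[q_j^n\min\{1,\,y\,bp_j\}-\mathbb E\big(y(J_j-bp_j)-1\big)_+\Big]. \tag{11}$$

**Theorem 5.4.** *Suppose that costs are unit, $Q$ is $\lambda$-rare, the SNVs in $Q$ are independent, and $\mu\ge1$. There is a constant $C$, depending only on $\lambda$, such that for every $\alpha\in[0,1]$,*
$$\check G(\alpha n)-C\mu^{-1/4}\,n\mu\ \le\ \mathrm{OPT}_1(\alpha)\ \le\ \check G(\alpha n).$$

The proof is in Appendix D. The defense that attains the upper bound selects $b$ members at random. Among the alleles present in the Beacon, it denies those with the most carriers among the selected members. Substituting $y=1$ in (11) shows that the example above attains $G(0)$.

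## 6 The Online Setting

Authentication lets a Beacon react to suspicious queries. The queries of Algorithm 1, however, depend on neither the targets nor earlier responses. They can be exactly the queries of a legitimate user.

**Corollary 6.1.** *Assume the hypotheses of Theorem 5.2 and fix an order of $Q$. Consider online defenses that are $\alpha$-private against harvesting attackers who query $S$ adaptively. The infimum of their expected cost on this query sequence lies between $\check F(\alpha n)-2\eta n\mu$ and $\check F(\alpha n)$, with or without authentication.*

*Proof.* The responses of an online defense to this sequence form a batch defense, and the attacker can submit the same sequence. Theorem 5.2 gives the lower bound.

For the upper bound, draw the subsample once and use it for all users and queries. The privacy argument of Proposition 4.1 applies even if all responses on $S$ are published. Any adaptive interaction can be simulated from these responses. ∎

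Thus authentication gives no first-order benefit to a user whose rare-allele queries satisfy (8). The corollary leaves open the benefit for users who ask fewer queries.

## 7 Related Work

**Privacy of Beacon Services:** Membership inference on genomic summaries was introduced by Homer et al. [10] and analyzed by Sankararaman et al. [11]. Beacon defenses include random flipping of singletons and per-person query budgets [2], strategic flipping [3], and differential privacy [4]. The work closest to ours is [5–7]. The guarantees in [5, 6] concern the LRT. Zhang et al. [7] compare Bayesian attackers with the LRT and approximate equilibria with neural networks. We know of no earlier first-order characterization of the cost of protecting a Beacon against arbitrary membership tests.

**Tracing Attacks:** Summing scores over members to show that an accurate release exposes someone is the fingerprinting method [12, 13]. Dwork et al. [14] developed it into an attack on arbitrary accurate releases of marginals, and we borrow their use of a reference genome to center scores. Attias et al. [15] trace a constant fraction of the sample in convex learning problems. Haghifam et al. [16] study how much reference data tracing requires. Joint decoding [17] and scores that use symbol counts across all users [18] also appear in fingerprinting. Our contribution is a choice of weights that matches an explicit defense, including the leading constant, along the whole tradeoff curve.

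**Other Tools and Privacy Models:** Equation (6) is the Stein–Chen equation [19] for the event that a Poisson variable is zero. The factor $(1-t/\gamma)^k$ is an extrapolation of Good–Toulmin type [20]. The privacy of releasing a random subsample is folklore. Releases that are independent of each record, and their computation by linear programming, were studied by Rassouli et al. [21]. The upper bound in Theorem 5.4 uses their idea. One-sided Beacons are also related to differentially private set union [22], where privacy is required for worst-case datasets.

## 8 Discussion and Limitations

Under our assumptions, the accuracy of a Beacon on rare alleles determines how many members a harvesting attacker can identify. Careful selection of flips improves on subsampling only in lower-order terms. To first order, masking is needed only as a default response for alleles absent from the subsample. This does not make subsampling harmless, since the retained members have no protection. Rather, (9) shows that any equally accurate defense permits about as many confident identifications.

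The results have several limitations. We assume independent genomes from one population. Strong population structure can make $\Lambda$ comparable to $\mu$, in which case Theorem 5.2 does not apply. We also assume that the defender does not see the attacker's non-members. A defender who knows them, as in the common-universe model of [7], has further options, such as using them as decoys. Finally, the constants in (8) are not optimized, and we report no experiments at present-day Beacon sizes.

## References

[1] S. Shringarpure and C. Bustamante. Privacy risks from genomic data-sharing beacons. *Am. J. Hum. Genet.*, 2015.

[2] J. L. Raisaro et al. Addressing Beacon re-identification attacks: quantification and mitigation of privacy risks. *JAMIA*, 2017.

[3] Z. Wan, Y. Vorobeychik, M. Kantarcioglu and B. Malin. Controlling the signal: practical privacy protection of genomic data sharing through Beacon services. *BMC Med. Genomics*, 2017.

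[4] H. Cho, S. Simmons, R. Kim and B. Berger. Privacy-preserving biomedical database queries with optimal privacy-utility trade-offs. *Cell Systems*, 2020.

[5] R. Venkatesaramani, Z. Wan, B. Malin and Y. Vorobeychik. Defending against membership inference attacks on Beacon services. arXiv:2112.13301, 2021.

[6] R. Venkatesaramani, Z. Wan, B. Malin and Y. Vorobeychik. Enabling tradeoffs in privacy and utility in genomic data Beacons and summary statistics. *Genome Research*, 2023.

[7] T. Zhang, R. Venkatesaramani, R. De, B. Malin and Y. Vorobeychik. A game-theoretic approach to privacy-utility tradeoff in sharing genomic summary statistics. arXiv:2406.01811, 2024.

[8] S. Yeom, I. Giacomelli, M. Fredrikson and S. Jha. Privacy risk in machine learning: analyzing the connection to overfitting. *CSF*, 2018.

[9] Y.-X. Fu. Statistical properties of segregating sites. *Theor. Popul. Biol.*, 1995.

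[10] N. Homer et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics*, 2008.

[11] S. Sankararaman, G. Obozinski, M. Jordan and E. Halperin. Genomic privacy and limits of individual detection in a pool. *Nature Genetics*, 2009.

[12] G. Tardos. Optimal probabilistic fingerprint codes. *STOC*, 2003.

[13] M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

[14] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[15] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni and D. Roy. Information complexity of stochastic convex optimization: applications to generalization, memorization, and tracing. *ICML*, 2024.

[16] M. Haghifam, A. Smith and J. Ullman. The sample complexity of membership inference and privacy auditing. arXiv:2508.19458, 2025.

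[17] P. Moulin. Universal fingerprinting: capacity and random-coding exponents. arXiv:0801.3837, 2008.

[18] B. Škorić. Tally-based simple decoders for traitor tracing and group testing. *IEEE Trans. Inf. Forensics Secur.*, 2015.

[19] L. H. Y. Chen. Poisson approximation for dependent trials. *Ann. Probab.*, 1975.

[20] I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 1956.

[21] B. Rassouli, F. Rosas and D. Gündüz. Data disclosure under perfect sample privacy. arXiv:1904.01711, 2019.

[22] S. Gopi, P. Gulhane, J. Kulkarni, J. H. Shen, M. Shokouhi and S. Yekhanin. Differentially private set union. *ICML*, 2020.

[23] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

# Appendix

We write $X\lesssim Y$ if $X\le C'Y$ for a constant $C'$ that depends only on $\lambda$.

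## A Proof of Proposition 4.1

Subsample$(a)$ incurs a cost at $j$ only if nobody in $A$ carries the allele. This event occurs together with $x_j=0$ with probability $q_j^n$, and together with $x_j=1$ with probability $q_j^a-q_j^n$. The expected cost is therefore $F(a)$. By the definition of $\check F$, a mixture of at most two sizes has mean size $\alpha n$ and expected cost $\check F(\alpha n)$.

Now fix any attack. Condition on $A$, on $B\cap T$, on the genomes in $A$ and on the reference genomes. This determines the responses. The genomes in $T\setminus A$ are still independent draws from $P$, and the targets are presented in random order. Hence all targets in $T\setminus A$ are claimed with the same conditional probability $\phi$. It follows that $\mathrm{FPR}=\mathbb E\phi$ and
$$\mathrm{TPR}\le\mathbb E\frac{|A\cap T|}{\max\{1,|B\cap T|\}}+\mathbb E\phi\le\alpha+\mathrm{FPR}.\qquad∎$$

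## B Proof of Theorem 5.2

We use the Efron–Stein inequality [23, Theorem 3.1]. If $f$ is a square-integrable function of independent random variables, then
$$\operatorname{Var}f\le\sum_l\mathbb E\operatorname{Var}_lf,$$
where $\operatorname{Var}_l$ is the variance over the $l$th variable with the others fixed. It extends to complex $f$ by treating real and imaginary parts separately.

Taking $C$ large in (8) ensures that $n\ge2\lambda$, so $p_j\le1/2$. Put
$$\varepsilon=\sqrt{\Lambda/\mu}+n^{-1/2},\qquad \zeta=2^{-D}+\kappa^{4D}\varepsilon.$$
For $l\in B$, let $\sigma_l$ indicate that $l\in T$. Formula (7) defines $W_i(b)=I_D\Psi_{i,b}$ for every member $i$, whether targeted or not, and this value does not depend on $\sigma_i$.

### B.1 Accuracy of the Estimated Scores

**Lemma B.1.** *For each $b\in\{0,\dots,n\}$,*
$$\mathbb E|W_i(b)|\lesssim\zeta\mu\quad(i\in U),\qquad\mathbb E|W_i(b)-W_i^*(b)|\lesssim\zeta\mu\quad(i\in B).$$

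*Proof.* Fix $i$, $b$ and a complex number $t$ with $|t|=\kappa^{-4}$. Write $\Psi=\Psi_{i,b}$. Define
$$u_l=-t\sigma_l/\gamma\ \ (l\in B),\qquad u_l=-t/\gamma\ \ (l\in U),\qquad u_l=t\rho_b\ \ (l\in R).$$
By (2), $1/\gamma\le\kappa$ and $\rho_b\le\kappa+\kappa^3\le\kappa^4$. Thus $|u_l|\le1$ and
$$\sum_l|u_l|\le\kappa^{-3}(1+\kappa)n+\kappa^{-4}(1+\kappa^2)n\le n.$$

Let $\Pi_j=\prod_{l\ne i}(1+u_ld_{lj})$, where $l$ ranges over $B\cup U\cup R$. Then
$$\Psi(t)=\sum_jw_j(d_{0j}-d_{ij})\,\Pi_j.$$
Let $\Pi_j^{(l)}$ denote the product with factor $l$ also omitted. Condition on $\sigma$, and use the independence of the genomes and $|1+u_l|^2\le1+3|u_l|$. This gives
$$\mathbb E|\Pi_j|^2\le e^{3\lambda},\qquad\mathbb E|\Pi_j^{(l)}|^2\le e^{3\lambda}. \tag{12}$$

**Step 1: Non-members.** Let $i\in U$. The genomes $d_0$ and $d_i$ have the same mean. They are independent of each other and of the coefficients $w_j\Pi_j$. By (1) and (12),
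$$\mathbb E|\Psi(t)|^2\le2\Lambda\sum_jp_j\,\mathbb E|\Pi_j|^2\lesssim\Lambda\mu\le\varepsilon^2\mu^2. \tag{13}$$

**Step 2: The conditional mean for members.** Let $i\in B$ and define the entire function
$$\Psi^*(t)=\sum_jw_j(p_j-d_{ij})(1-t)^{K_j-d_{ij}}e^{bp_jt}.$$
Then $W_i^*(b)=\int_0^1\Psi^*(t)\,dt$.

Let $\mathcal F$ be generated by the members' genomes and the responses. The indicators $\sigma_l$ and the genomes outside $B$ are mutually independent and independent of $\mathcal F$. Hence
$$\mathbb E[\Psi(t)\mid\mathcal F]=\sum_jw_j(p_j-d_{ij})(1-t)^{K_j-d_{ij}}\prod_{l\in U\cup R}(1+u_lp_j).$$
The choice of $\rho_b$ gives $\sum_{l\in U\cup R}u_l=bt$. Since $|\log(1+v)-v|\le|v|^2$ for $|v|\le1/2$, the last product equals $\exp(bp_jt+\xi_j)$ with $|\xi_j|\le np_j^2\le\lambda^2/n$. Its distance from $e^{bp_jt}$ is therefore $\lesssim1/n$.

The variables $d_{ij}$ and $K_j-d_{ij}$ are independent, and
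$$\mathbb E|p_j-d_{ij}|\le2p_j,\qquad\mathbb E\,3^{K_j-d_{ij}}\le e^{2\lambda}. \tag{14}$$
Using $w_j\le1$ and $|1-t|\le3$, we obtain
$$\mathbb E\big|\mathbb E[\Psi(t)\mid\mathcal F]-\Psi^*(t)\big|\lesssim\mu/n. \tag{15}$$

**Step 3: The conditional variance for members.** Apply Efron–Stein conditionally on $\mathcal F$, and then take expectations. The function $\Psi(t)$ is affine in each remaining variable. These variables are of three kinds.

*(a) The genome $d_0$.* By (1) and (12), it contributes at most $\Lambda\sum_jp_j\mathbb E|\Pi_j|^2\lesssim\Lambda\mu$.

*(b) A genome $d_l$ with $l\in U\cup R$.* By (1), it contributes at most
$$\Lambda|u_l|^2\sum_jp_j\,\mathbb E(d_{0j}-d_{ij})^2\;\mathbb E|\Pi_j^{(l)}|^2\lesssim|u_l|\,\Lambda\mu/n.$$
The sum over these $l$ is $\lesssim\Lambda\mu$.

*(c) An indicator $\sigma_l$ with $l\in B\setminus\{i\}$.* Since $|t/\gamma|\le1$, it contributes at most
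$$\mathbb E\Big(\sum_j(d_{0j}+d_{ij})\,d_{lj}\,|\Pi_j^{(l)}|\Big)^2\le e^{3\lambda}\,\mathbb E\big(\langle d_0,d_l\rangle+\langle d_i,d_l\rangle\big)^2,$$
with inner products taken over $Q$. To obtain this inequality, expand the square. The products $\Pi_j^{(l)}$ are independent of $(d_0,d_i,d_l)$, and $\mathbb E|\Pi_j^{(l)}\Pi_{j'}^{(l)}|\le e^{3\lambda}$ by (12) and Cauchy–Schwarz.

For independent genomes $d,d'$, two applications of (1) give
$$\begin{aligned}
\mathbb E\langle d,d'\rangle^2&\le\mathbb E\langle d,p\rangle^2+\Lambda\sum_jp_j^2\\
&\le\Big(\sum_jp_j^2\Big)^2+\Lambda\sum_jp_j^3+\Lambda\sum_jp_j^2\ \lesssim\ \frac{\mu^2}{n^2}+\frac{\Lambda\mu}n.
\end{aligned}$$
The indicators therefore contribute $\lesssim\mu^2/n+\Lambda\mu$ in total.

Thus $\mathbb E\operatorname{Var}(\Psi(t)\mid\mathcal F)\lesssim\varepsilon^2\mu^2$. Together with (15), this gives
$$\mathbb E|\Psi(t)-\Psi^*(t)|\lesssim\varepsilon\mu\qquad\text{whenever }|t|=\kappa^{-4}. \tag{16}$$

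**Step 4: Integration.** For an entire function $f$, Cauchy's formula bounds $|f_k|$ by $\varrho^{-k}$ times the average of $|f|$ on the circle of radius $\varrho$. Taking $\varrho=\kappa^{-4}$ shows that, for random $f$,
$$\mathbb E|I_Df|\le2\kappa^{4D}\sup_{|t|=\kappa^{-4}}\mathbb E|f(t)|.$$
With (13), this proves the claim for non-members. With (16), it gives $\mathbb E|W_i(b)-I_D\Psi^*|\lesssim\kappa^{4D}\varepsilon\mu$ for members.

On the circle $|t|=2$ we have $|1-t|\le3$ and $|e^{bp_jt}|\le e^{2\lambda}$, so (14) gives $\mathbb E|\Psi^*(t)|\lesssim\mu$. Cauchy's formula on this circle yields
$$\mathbb E|W_i^*(b)-I_D\Psi^*|\lesssim\sum_{k>D}2^{-k}\mu=2^{-D}\mu.$$
The triangle inequality completes the proof. ∎

### B.2 From Scores to Costs

The grid $\Gamma$ has at most $2/\theta$ points. Rounding an integer in $[0,n]$ down to the grid decreases it by less than $\theta n$.

**False positives.** Lemma B.1, Markov's inequality and a union bound over $\Gamma$ give
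$$\mathrm{FPR}\lesssim\zeta/\theta^2. \tag{17}$$

**Members with large ideal scores are claimed.** Define
$$A^*=\{i\in B:\max_{b\in\Gamma}W_i^*(b)>2\theta\mu\},\qquad M=\{i\in A^*:\max_{b\in\Gamma}W_i(b)\le\theta\mu\}.$$
If $i\in M$, then $|W_i(b)-W_i^*(b)|>\theta\mu$ for some $b\in\Gamma$. As above, $\Pr(i\in M)\lesssim\zeta/\theta^2$. This event is independent of $\sigma_i$, so $\mathbb E|M\cap T|\lesssim\gamma n\zeta/\theta^2$.

Every targeted member of $A^*\setminus M$ is claimed. Hence $\hat\alpha|B\cap T|\ge|A^*\cap T|-|M\cap T|$, and
$$\frac{|A^*|}n-\hat\alpha\le\left|\frac{|A^*|}n-\frac{|A^*\cap T|}{\gamma n}\right|+\frac{|M\cap T|}{\gamma n}+\left|\frac{|B\cap T|}{\gamma n}-1\right|.$$
The set $A^*$ is independent of $\sigma$. By the binomial variance formula, the first and third terms each have mean at most $(\gamma n)^{-1/2}\le\zeta$. Therefore
$$\mathbb E\big(|A^*|/n-\hat\alpha\big)_+\lesssim\zeta/\theta^2. \tag{18}$$

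**The quantity $Y_b$ is rarely much below $F(n-b)$.** Formula (3) can be written as
$$F(n-b)=\sum_jq_j^n\min_z\big[\ell_j(z,0)+(q_j^{-b}-1)\,\ell_j(z,1)\big].$$
Since $1-p_j^2\le q_je^{p_j}\le1$, we have $0\le q_j^n(q_j^{-b}-e^{bp_j})\le bp_j^2$. It follows that $\mathbb EY_b\ge F(n-b)-\lambda\mu$.

Choosing $z=0$ shows that $v_j(b)\le e^\lambda$. With the other genomes fixed, $Y_b$ is affine in $d_i$, and its coefficients have absolute value at most $e^\lambda$. Efron–Stein and (1) give $\operatorname{Var}Y_b\lesssim n\Lambda\mu$. Hence
$$\Delta:=\max_{b\in\Gamma}\big(F(n-b)-Y_b\big)_+$$
satisfies
$$\mathbb E\Delta\lesssim\mu+\sqrt{n\Lambda\mu}/\theta\lesssim(\zeta/\theta)\,n\mu. \tag{19}$$

**Conclusion.** Let $b$ be the largest grid point not exceeding $n-|A^*|$, and choose $H\subseteq B\setminus A^*$ of size $b$. Proposition 5.1 is deterministic, so it applies to this data-dependent choice. It gives
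$$L\ge Y_b-2\theta n\mu\ge F(n-b)-\Delta-2\theta n\mu.$$
We have $n-b\le|A^*|+\theta n$, and $F$ is nonincreasing and $\mu$-Lipschitz. Therefore
$$F(\hat\alpha n)-L\le n\mu\big(|A^*|/n-\hat\alpha\big)_++\Delta+3\theta n\mu.$$
By (18) and (19),
$$\mathbb E\big(F(\hat\alpha n)-L\big)_+\lesssim(\theta+\zeta/\theta^2)\,n\mu. \tag{20}$$

Suppose that $\min\{n,\mu/\Lambda\}\ge4\kappa^{10D}$. Then $\varepsilon\le\kappa^{-5D}$, so $\zeta\le2\cdot2^{-D}\le2\theta^3$. Inequalities (17) and (20) now give (9) for $\theta=c\eta$, provided that $c=c(\lambda)\le1$ is small enough. With this choice, $D\lesssim\ln(1/\eta)$. The supposition therefore follows from (8) when $C=C(\lambda)$ is large enough.

Finally, an $\alpha$-private defense must hold Algorithm 1 to $\mathbb E\hat\alpha\le\alpha+\eta$. By (9) and Jensen's inequality,
$$\mathbb EL\ge\check F(n\,\mathbb E\hat\alpha)-\eta n\mu\ge\check F(\alpha n)-2\eta n\mu.$$
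Proposition 4.1 supplies the upper bound. ∎

## C Proof of Corollary 5.3

For one-sided costs, each summand $q_j^a-q_j^n$ is convex in $a$. Thus $F=\check F$ for every query set, and Proposition 4.1 gives $\mathrm{OPT}(\alpha)\le F(\alpha n)$. Since $s(k)/k$ decreases in $k$, (10) also gives $F(\alpha n)\ge(1-\alpha)s$. It suffices to prove that $\mathrm{OPT}(\alpha)\ge F(\alpha n)-o(s)$.

Fix $\lambda\ge1$ and let $Q'=\{j:p_j\le\lambda/n\}$. Write $F'$ and $\mu'$ for the quantities associated with $Q'$. Put $a=\lfloor\alpha n\rfloor$ and $k=\lceil\alpha n/2\rceil$. For large $n$ we have $a-k+1\ge\alpha n/3$, so
$$\sum_{j\notin Q'}np_jq_j^a\le\frac nk\,s(k)\,e^{-\alpha\lambda/3}\le C_0\,e^{-\alpha\lambda/3}s, \tag{21}$$
where $C_0$ does not depend on $\lambda$ or $n$.

Because $q_j^a-q_j^n\le np_jq_j^a$, the left side of (21) bounds $F(\alpha n)-F'(\alpha n)$. Because $a\le n-1$, it also bounds the expected number of singletons outside $Q'$. For large fixed $\lambda$ and large $n$, it follows that
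$$s/2\le\sum_{j\in Q'}np_jq_j^{n-1}\le n\mu'\le e^{2\lambda}s.$$
In particular, $\mu'/\Lambda\to\infty$.

Restricting a defense to $Q'$ increases neither its cost nor the attacker's advantage. For each fixed $\eta$ and all large $n$, Theorem 5.2 therefore gives
$$\mathrm{OPT}(\alpha)\ge F(\alpha n)-C_0e^{-\alpha\lambda/3}s-2\eta e^{2\lambda}s.$$
Let $n\to\infty$, then $\eta\to0$, and then $\lambda\to\infty$. This proves the first claim.

Under the power-law assumption, (10) is a Riemann sum, and
$$F(\alpha n)=(1+o(1))\,s\int_\alpha^1u^{-\beta-1}\,du.$$
Evaluating the integral proves the second claim. ∎

## D Proof of Theorem 5.4

**A linear program for one SNV.** Fix a set $H\subseteq B$ of size $b=n-a$ and an SNV, whose index we omit. Let $K_H$ be the number of carriers in $H$. Suppose that the Beacon answers $0$ with probability $g=g(K,K_H)\in[0,1]$. Consider the program
$$\min_g\ \mathbb E\big[g\,\mathbf 1\{K\ge1\}+(1-g)\,\mathbf 1\{K=0\}\big]\quad\text{subject to}\quad\mathbb E\big[g\cdot(bp-K_H)\big]=0. \tag{22}$$
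Constant functions are feasible. By linear programming duality, the value is $\max_{y\in\mathbb R}\mathbb EX(y)$, where
$$X(y)=\min\big\{\mathbf 1\{K=0\},\ \mathbf 1\{K\ge1\}+y(bp-K_H)\big\}.$$

For $y<0$ we have $X(y)\le0=X(0)$. For $y\ge0$,
$$\mathbb EX(y)=q^n\min\{1,y\,bp\}-\mathbb E\big(y(K_H-bp)-1\big)_+. \tag{23}$$
We claim that (23) is nonincreasing for $y\ge2$. If $bp\ge1/2$, the first term is constant there, and the subtracted term is nondecreasing. If $bp<1/2$, the subtracted term has slope
$$\mathbb E\big[(K_H-bp)\mathbf 1\{K_H\ge1\}\big]=q^b\,bp,$$
while the first term has slope at most $q^n\,bp$. This proves the claim.

The maximum is thus attained in $[0,2]$, and the value of (22) is the corresponding summand of $G(a)$. Let $y_j(b)\in[0,2]$ be a maximizer for SNV $j$. By complementary slackness, an optimal $g$ denies a present allele when $y_j(b)(K_H-bp_j)>1$, and reports it when this quantity is below $1$.

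Adding one person to $H$ changes (23) by at most $yp+y\,\mathbb E|d-p|\le6p$. So $G$ and $\check G$ are $6\mu$-Lipschitz. Since $G\ge0$ and $G(n)=0$, the function $\check G$ is nonincreasing.

**Upper bound.** Choose $H$ uniformly among sets of size $n-a$. Apply an optimal solution of (22) independently at each SNV. The expected cost is $G(a)$.

Condition on $H$ and let $i\in H$. By symmetry within $H$, the constraint in (22) gives $\mathbb E[g\cdot(p_j-d_{ij})]=0$. The binary variables $z_j$ and $d_{ij}$ are uncorrelated, and hence independent. Independence across SNVs makes the whole response vector independent of $d_i$.

A uniformly random member lies in $H$ with probability $1-a/n$, so every single-genome attack has advantage at most $a/n$. Mixing two values of $a$ with mean $\alpha n$ gives an $\alpha$-private defense of expected cost $\check G(\alpha n)$.

**Lower bound.** Put $\theta=\mu^{-1/4}$, and let $\Gamma$ be the set of multiples of $\lceil\theta n\rceil$ in $[0,n]$. The attacker claims a genome $d$ if, for some $b\in\Gamma$,
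$$W(d,b):=\sum_jy_j(b)\,\mathbf 1\{z_j=0\}\,(p_j-d_j)>\theta\mu.$$
For a non-member, each score has mean zero and variance at most $4\mu$. Chebyshev's inequality gives $\mathrm{FPR}\le8/(\theta^3\mu)=8\theta$.

Let $A'$ be the set of members whom this test would claim. For an $\alpha$-private defense, $\mathbb E|A'|\le(\alpha+8\theta)n$. Let $b$ be the largest grid point not exceeding $n-|A'|$, and choose $H\subseteq B\setminus A'$ of size $b$. Then $\mathbb E(n-b)\le(\alpha+9\theta)n$.

For any set $H'\subseteq B$, let $X_j(H')$ be the variable $X(y_j(|H'|))$ formed at SNV $j$ from $H'$. Taking the cheaper response at each SNV gives
$$L+\theta n\mu\ge L+\sum_{i\in H}W(d_i,b)\ge\sum_jX_j(H). \tag{24}$$

Because $H$ depends on the data, we bound the last sum uniformly over all sets. For a fixed $H'$ of size $b'$, we have $\mathbb E\sum_jX_j(H')=G(n-b')$. Put
$$V_j=\min\{1,\,y_j(b')\,b'p_j\}-X_j(H').$$
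These variables are independent and satisfy $0\le V_j\le2K_j$. For $\tau\in(0,1]$,
$$e^{\tau V_j}\le1+\tau V_j+\tau^2(e^{V_j}-1),\qquad\mathbb E(e^{V_j}-1)\le e^{(e^2-1)np_j}-1\lesssim np_j.$$
Consequently,
$$\ln\mathbb E\exp\Big(\tau\sum_j(V_j-\mathbb EV_j)\Big)\lesssim\tau^2n\mu.$$
Sum these exponential moments over the $2^n$ sets $H'$ and apply Jensen's inequality. With $\tau=\mu^{-1/2}$, we obtain
$$\mathbb E\max_{H'}\Big[G(n-|H'|)-\sum_jX_j(H')\Big]\lesssim\frac n\tau+\tau n\mu=2\theta^2n\mu.$$

Combine this bound with (24), and use the convexity, monotonicity and Lipschitz property of $\check G$. For constants $C'$ and $C$ depending only on $\lambda$,
$$\mathbb EL\ \ge\ \check G\big(\mathbb E(n-b)\big)-C'\theta n\mu\ \ge\ \check G(\alpha n)-C\theta n\mu.\qquad∎$$
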